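# A Short Proof of Identification in the Limit of $k,l$-Substitutable Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka (2008) proved that $k,l$-substitutable context-free languages are identifiable in the limit from positive data, with polynomial updating time and with characteristic sets that are polynomial in the size and thickness of the target grammar. His proof converts the target to a generalized double Greibach normal form, and later proofs refine it by prefix and suffix types. This paper proves the whole theorem, for the same learner, with neither construction. Once long rules are cut into binary ones, one induction shows that a small set of examples is characteristic, and one counting argument bounds their lengths.

## 1 Introduction

Substitutability is one of the few known conditions under which non-regular context-free languages can be learned efficiently from positive data. Clark and Eyraud [3] showed how to learn languages in which any two strings that share one context share all their contexts. By analogy with Angluin's $k$-reversible languages [1], Yoshinaka [12] required this only of strings that agree on their first $k$ and last $l$ letters. He proved that each of the resulting classes is efficiently learnable.

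The substantial part of this theorem is the construction of a small set of examples from which the learner recovers the whole target language. The learner may exchange two strings only if their ends agree, whereas the strings derived from one nonterminal can have many different ends. Earlier proofs resolve this mismatch by changing the grammar.

The original proof [12] converts the grammar so that its rules display their first $k$ and last $l$ letters. It passes through Chomsky normal form, a Greibach or double Greibach normal form [4], and a further expansion, and it has to follow size and thickness through these steps. The case $k=l=0$ is taken from [3].

Yoshinaka [13] later treated the ends of a string as its sort in a many-sorted framework. The closest work to ours is that of Kuriyama [9], who proves a more general theorem, including the thickness bound, for types given by a finite semigroup. In the present case, that route shows that agreement of ends is a congruence, splits every nonterminal and rule by type, trims the result, and shows that derivations lift to it. It then chooses a string and a context for every typed nonterminal and bounds their lengths in terms of the original grammar.

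We show that the mismatch need not be removed. Each nonterminal receives one context and a few representative strings, and we prove only that every string it derives is obtained by the learner from *some* representative. This statement passes directly through an induction, because the representative of a parent can be chosen after those of its children. No congruence, typed grammar, lifting of derivations or typed context is needed, and all pairs $k,l$ are handled together.

The remaining ingredients are known. The learner and the argument for Lemma 1 are Yoshinaka's [12]. Placing shortest strings in shortest contexts is due to Clark and Eyraud [3], and a shortest string for each nonterminal and type is used in [9]. Lemma 4 is a pumping argument with marked positions in the tradition of [2, 10]. It serves the same purpose as the thickness estimates of [9, Sect. 7], and we claim no novelty for that technique. The only result used without proof is polynomial-time context-free parsing.

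## 2 Definitions

We use the conventions of [12]. The alphabet is $\Sigma$ and the empty string is $\lambda$. A finite language $K$ has *cardinality* $|K|$ and *size* $\|K\|=\sum_{w\in K}|w|$.

A *context-free grammar* (CFG) has terminals $\Sigma$, nonterminals $V$, a start symbol $S$, and a finite set $P$ of rules $A\to\beta$ with $A\in V$ and $\beta\in(\Sigma\cup V)^+$. For a CFG $G$ and a symbol $X$, we write $\mathcal L(G,X)$ for the set of terminal strings derived from $X$, and $\mathcal L(G)=\mathcal L(G,S)$. Target grammars are *reduced*: each symbol occurs in some derivation of a terminal string from $S$. The *size* and the *thickness* [11] of $G$ are
$$\|G\|=\sum_{A\to\beta\in P}|A\beta|,\qquad \tau_G=\max_{A\in V}\ \min\{\,|w| \mid w\in\mathcal L(G,A)\,\}.$$

A *presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of elements is $L$. A learner outputs a grammar after each example. It *identifies* a class *in the limit from positive data* [6] if, on every presentation of every $L$ in the class, its output is eventually one fixed grammar for $L$. It has *polynomial updating time* if each output is computed in time polynomial in the total length of the examples read.

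Our learner builds its hypotheses by a map $K\mapsto\hat G_K$ from finite sets of examples to grammars. A finite set $C\subseteq L$ is a *characteristic set* [7] for $L$ if $\mathcal L(\hat G_K)=L$ for every finite $K$ with $C\subseteq K\subseteq L$. This is the property established in [12, Lemmas 1 and 4] and in [9]. See [5] for a comparison with other efficiency criteria.

## 3 $k,l$-Substitutable Languages

Fix integers $k,l\ge0$ and put $N=|\Sigma^{\le k+l}|$. For nonempty strings $s$ and $t$, write $s\sim t$ if $s=t$ or if both lie in $v\Sigma^*u$ for some $v\in\Sigma^k$ and $u\in\Sigma^l$. This is an equivalence relation on $\Sigma^+$. Its classes are the singletons of strings shorter than $k+l$ and the sets $v\Sigma^*u-\{\lambda\}$, so there are at most $N$ of them.

**Definition 1 (Yoshinaka [12]).** A language $L$ is *$k,l$-substitutable* if, whenever $s\sim t$ and $x_1,z_1,x_2,z_2\in\Sigma^*$,
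$$x_1sz_1,\ x_1tz_1,\ x_2sz_2\in L\quad\text{implies}\quad x_2tz_2\in L.$$

In [12] the strings $s$ and $t$ are written out as $vy_1u$ and $vy_2u$. The two formulations agree, since the implication is trivial when $s=t$.

## 4 Learning Algorithm for $k,l$-Substitutable Context-Free Languages

For a finite set $K\subseteq\Sigma^+$, the grammar $\hat G_K$ has a start symbol $\hat S$ and a nonterminal $[s]$ for each $s$ that is a letter or a nonempty substring of a member of $K$. Its rules are all those of the following forms over these nonterminals:
$$\begin{aligned}
\hat S&\to[w] &&\text{for } w\in K,\\
[s]&\to[t] &&\text{if } s\sim t \text{ and } xsz,\,xtz\in K \text{ for some } x,z\in\Sigma^*,\\
[st]&\to[s][t],\\
[a]&\to a &&\text{for } a\in\Sigma.
\end{aligned}$$
This is the grammar of [12], up to rules $[s]\to[s]$, which have no effect.

**Algorithm 1 ($k,l$-SGL [12]).** Begin with a grammar for the empty language. On reading $w_n$, keep the current grammar if it generates $w_n$, and otherwise replace it by $\hat G_K$ for $K=\{w_1,\dots,w_n\}$. Output the current grammar.

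We prove the main theorem of [12] with explicit bounds.

**Theorem 1.** *The algorithm $k,l$-SGL identifies the $k,l$-substitutable context-free languages in the limit from positive data, and its updating time is polynomial. For every CFG $G$ generating such a language, there is a characteristic set $K_G$ consisting of at most $2N^2\|G\|$ strings, each of length at most $(2(k+l)^2+4)\,\|G\|^2\tau_G$.*

Thus $|K_G|$ is polynomial in $\|G\|$, and $\|K_G\|$ is polynomial in $\|G\|\tau_G$. This holds even if the alphabet varies with the target, because $|\Sigma|\le\|G\|$ gives $N\le(\|G\|+1)^{k+l}$.

### 4.1 Proof That the Hypothesis Stays Within the Target

**Lemma 1.** *If $L\subseteq\Sigma^+$ is $k,l$-substitutable, then $\mathcal L(\hat G_K)\subseteq L$ for every finite $K\subseteq L$.*

*Proof.* Follow a derivation from $\hat S$, and read each later sentential form as a terminal string by erasing the brackets. The first step gives a member of $K\subseteq L$. After that, only a rule $[s]\to[t]$ can change the string. Such a rule replaces an occurrence of $s$ by $t$, where $s\sim t$ and $xsz,xtz\in L$ for some $x,z$. By Definition 1 the string stays in $L$. □

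### 4.2 Proof That the Hypothesis Covers the Target

Let $G$ be the target grammar. Cut each rule $A\to X_1\cdots X_n$ with $n\ge3$ into
$$A\to X_1B_2,\quad B_2\to X_2B_3,\quad\dots,\quad B_{n-1}\to X_{n-1}X_n,$$
using fresh nonterminals $B_i$. Call the result $H$. From now on $V$ and $P$ denote its nonterminals and rules. The grammar $H$ is reduced, and its right-hand sides have length one or two. Old symbols derive the same terminal strings as before, and $B_i$ derives the same ones as $X_i\cdots X_n$. Hence $\mathcal L(H)=\mathcal L(G)$ and
$$|V|\le|P|\le\|G\|,\qquad \tau_H\le\|G\|\tau_G.\tag{1}$$

For each $A\in V$, fix terminal strings $x_A,z_A$ of least total length such that $S\Rightarrow_H^*x_AAz_A$. In particular $x_S=z_S=\lambda$.

For each $X\in\Sigma\cup V$, form a set $R_X$ of *representatives* by choosing one shortest string of $\mathcal L(H,X)\cap E$ for every $\sim$-class $E$ that meets $\mathcal L(H,X)$. Thus $R_a=\{a\}$ for $a\in\Sigma$. Writing $R_{XY}$ for the concatenation $R_XR_Y$, define
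$$K_G=\bigcup_{A\to\beta\in P}x_A\,(R_A\cup R_\beta)\,z_A.$$
For each rule $A\to\beta$ we have $R_A\cup R_\beta\subseteq\mathcal L(H,A)$. So $K_G$ is a finite subset of $\mathcal L(G)$.

**Lemma 2.** *If $K_G\subseteq K$, then $\mathcal L(G)\subseteq\mathcal L(\hat G_K)$.*

*Proof.* We prove the following for all $X\in\Sigma\cup V$ and $w\in\Sigma^+$, by induction on the length of the derivation:
$$\text{if } X\Rightarrow_H^*w,\ \text{ then } [r]\Rightarrow_{\hat G_K}^*w \text{ for some } r\in R_X.$$
If $X$ is a terminal, use the rule $[X]\to X$. Otherwise the derivation begins with a rule $X\to Y_1\cdots Y_n$, where $n\in\{1,2\}$, and $w=w_1\cdots w_n$ with $Y_i\Rightarrow_H^*w_i$. By induction there are $r_i\in R_{Y_i}$ with $[r_i]\Rightarrow^*w_i$.

The string $s=r_1\cdots r_n$ lies in $\mathcal L(H,X)$, so some $r\in R_X$ satisfies $r\sim s$. Both $x_Xrz_X$ and $x_Xsz_X$ belong to $K_G$. Therefore, in $\hat G_K$,
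$$[r]\Rightarrow[s]\Rightarrow^*[r_1]\cdots[r_n]\Rightarrow^*w.$$
This completes the induction. Finally take $X=S$. Since $R_S\subseteq K_G$, the rule $\hat S\to[r]$ is present for every $r\in R_S$. □

*Example 1.* Let $k=1$ and $l=0$, and let $G$ have the rules $S\to aSC\mid b$ and $C\to c$. Yoshinaka [12] uses this grammar for $\{a^nbc^n\mid n\ge0\}$ to show that Clark and Eyraud's set, here $\{b,abc\}$, can be too small. We cut the long rule into $S\to aB$ and $B\to SC$. Then $R_S=\{b,abc\}$, $R_B=\{bc,abcc\}$ and $R_C=\{c\}$, which gives $K_G=\{b,abc,aabcc\}$. The learner recovers the recursion as $[abc]\Rightarrow[aabcc]\Rightarrow^*a[abc]c$.

### 4.3 Polynomial Time and Data

**Lemma 3.** *The algorithm $k,l$-SGL has polynomial updating time.*

*Proof.* There are at most $\|K\|^2$ occurrences of nonempty substrings in $K$. Inspecting every split of an occurrence and every pair of occurrences constructs $\hat G_K$ in polynomial time. The current hypothesis, built from earlier examples, therefore has polynomial size. Whether a CFG generates a given string is decidable in time polynomial in the sizes of both. Here it suffices to eliminate unit rules and run the CYK algorithm [8]. □

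The next lemma bounds both the contexts and the representatives.

**Lemma 4.** *Suppose $A\Rightarrow_H^*y_0X_1y_1\cdots X_my_m$, where $m\ge0$, $A\in V$, $X_i\in\Sigma\cup V$ and $y_i\in\Sigma^*$. Then $A$ derives a string $y_0'X_1y_1'\cdots X_my_m'$ of length at most $(m^2|V|+1)\tau_H$, where $y_i'\in\Sigma^*$, and $y_i'=\lambda$ whenever $y_i=\lambda$.*

*Proof.* We allow the leaves of a derivation tree to carry nonterminals. Consider the trees with root $A$ whose leaves read $\beta_0X_1\beta_1\cdots X_m\beta_m$, where $\beta_i\in(\Sigma\cup V)^*$, and $\beta_i=\lambda$ whenever $y_i=\lambda$. Such trees exist by assumption. Take one with the fewest nodes, and mark its $m$ displayed leaves $X_1,\dots,X_m$. For an inner node $p$, let $M(p)$ be the set of marked leaves below $p$. Minimality has two consequences.

- *$M(p)$ is nonempty.* Otherwise the leaves below $p$ lie within one nonempty $\beta_i$, and we could turn $p$ into a leaf.
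- *Distinct inner nodes $p,q$ with $M(p)=M(q)$ have distinct labels.* They have a common leaf below them, so one of them, say $q$, is a descendant of the other. If their labels were equal, we could replace the subtree at $p$ by the subtree at $q$, losing no marked leaf and adding no leaf.

Each $M(p)$ consists of consecutive marked leaves, so it is determined by its first and last elements. Hence there are at most $m^2|V|$ inner nodes. No node has more than two children, so there are at most $m^2|V|+1$ leaves. Now expand each unmarked nonterminal leaf to a terminal string of length at most $\tau_H$. □

**Lemma 5.** *The set $K_G$ has at most $2N^2\|G\|$ elements, each of length at most $(2(k+l)^2+4)\,\|G\|^2\tau_G$.*

*Proof.* Since $|R_X|\le N$ for every symbol $X$, (1) gives $|K_G|\le|P|(N+N^2)\le2N^2\|G\|$.

Lemma 4, applied to $S\Rightarrow_H^*x_AAz_A$ with the single displayed symbol $A$, gives $|x_Az_A|\le(|V|+1)\tau_H$.

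Put $m=k+l$. We claim that each $r\in R_X$ has length at most $(m^2|V|+1)\tau_H$. This is clear if $X$ is a terminal or $|r|<m$. Otherwise write $r=vyu$ with $|v|=k$ and $|u|=l$. Apply Lemma 4 with $X_1\cdots X_m=vu$, with $y_k=y$, and with all other $y_i$ empty. It gives a string $vy'u\in\mathcal L(H,X)$ within the bound. This string is in the class of $r$, so it is no shorter than $r$, and the claim follows.

An element of $K_G$ consists of $x_A$, $z_A$ and at most two representatives. Its length is therefore at most
$$(|V|+1)\tau_H+2(m^2|V|+1)\tau_H\le(2m^2+4)\,|V|\,\tau_H,$$
and (1) gives the stated bound. □

*Proof of Theorem 1.* Let $L=\mathcal L(G)$ be $k,l$-substitutable. Lemmas 1 and 2 show that $K_G$ is a characteristic set. Lemmas 3 and 5 give the bounds on time and data.

It remains to check convergence on a presentation of $L$. Once all of $K_G$ has appeared, any replacement of the hypothesis produces a grammar for $L$, which is then kept forever. So the output is eventually constant.

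Moreover, the hypothesis always generates every example read so far. Indeed, a hypothesis is kept only if it generates the new example, and a new hypothesis $\hat G_K$ generates each $w\in K$ by splitting $[w]$ into letters. The final hypothesis therefore generates all of $L$, and by Lemma 1 it generates nothing else. □

## 5 Discussion

For fixed $\Sigma$, $k$ and $l$, the set $K_G$ has cardinality $O(\|G\|)$ and size $O(\|G\|^3\tau_G)$. In the bounds of [12], by contrast, the degree grows with $k+l$ even over a fixed alphabet. Some dependence on $N$ is unavoidable: as observed there, a characteristic set for $\Sigma^{\le k+l}-\{\lambda\}$ must contain that entire language.

Lemmas 1 and 2 and the cardinality bound use only that $\sim$ is an equivalence relation on $\Sigma^+$ with at most $N$ classes. They never use compatibility with concatenation. So we may put any polynomial-time decidable equivalence of finite index into Definition 1 and into $\hat G_K$. The same proofs then give identification in the limit, polynomial updating time, and characteristic sets of cardinality at most $2N^2\|G\|$.

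In that generality a typed refinement of the grammar need not exist. For instance, if $\sim$ separates the strings of prime length from the others, then the parts into which it divides $a^+$ are not context-free. The typed grammar of the earlier proofs is thus not implicit in ours.

The particular form of $\sim$ matters only for the lengths in Lemma 5. Some restriction is necessary there, since Kuriyama [9, Proposition 6.4] gives a congruence with two classes for which characteristic sets must contain exponentially long strings, although the target grammars have linear size and thickness.
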